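# Derandomizing a Reduction: Max TSP Is NP-Hard to Approximate Within 225/226

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that it is NP-hard to approximate the symmetric maximum traveling salesman problem within a factor of 225/226, and that a deterministic polynomial time 120/121-approximation algorithm would imply NP = ZPP. Both results hold when all weights are 0, 6, 9 or 13. The best earlier bound that we know of is 2629/2634. We first give a randomized reduction that uses no amplifier graphs: the occurrences of each variable are placed along a path in random order, and the expected number of good solutions is bounded by a product of simple estimates. We then derandomize the reduction, losing less than half of the gap, by confining its random choices to a gadget of constant size.

**Keywords:** hardness of approximation, derandomization, first moment method, maximum traveling salesman problem.

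## 1 Introduction

An instance of the maximum traveling salesman problem (max TSP) is a complete undirected graph with non-negative edge weights, and a solution is a tour, which should be as heavy as possible. Van Zuylen [19] showed, by multiplying pessimistic estimators, that the guarantee $\frac{25}{33}-\varepsilon$ of the randomized algorithm of Hassin and Rubinstein [10] can be achieved deterministically. We ask how far such guarantees can be improved, and we prove new limits.

Explicit limits for traveling salesman problems are usually obtained from systems of parity equations. Each occurrence of a variable is represented by its own gadget, and an *amplifier* forces these gadgets to agree. The amplifier must withstand every way of disagreeing, and it takes up most of the instance.

Our first reduction does not force agreement. We put the occurrences of a variable on a path, in random order. A tour may change the value of the variable along the path, but it pays for each change, so the number of cheap patterns of values is limited. If the system is far from satisfiable, then a fixed pattern satisfies only about half of the equations in expectation. Multiplying one estimate per equation shows that, for at least half of the orders, no cheap pattern satisfies nearly all of them.

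It is natural to try to find a good order by the method of conditional expectation. However, the expectation is a sum over exponentially many patterns, and we do not know an efficient pessimistic estimator for it. We therefore apply the random construction only to a system of constant size, the linearity test for a Hadamard code, and fix a good order once and for all. Copies of this gadget are joined by complete bipartite graphs, through which they can compare only averages. The same product estimate shows that it is costly to bias these averages, and this is enough for a deterministic reduction.

### 1.1 Results and Related Work

We prove that a deterministic polynomial time algorithm for max TSP cannot have guarantee $\frac{225}{226}$ unless P = NP (Theorem 14), and cannot have guarantee $\frac{120}{121}$ unless NP = ZPP (Theorem 10). The weights do not satisfy the triangle inequality; for weights that do, we obtain NP-hardness at $\frac{512}{513}$. We do not treat maximum triangle packing, the other problem studied in [19].

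The best published guarantee that we know of for max TSP is $\frac45$, due to Dudycz et al. [6], so a wide gap remains. The explicit lower bounds that we know of come from the minimum TSP with distances 1 and 2, by replacing each distance $\ell$ by the weight $2-\ell$. Papadimitriou and Yannakakis [16] proved that problem APX-hard. Explicit constants were given by Engebretsen and Karpinski [7], by Karpinski and Schmied [13], and most recently by Liu, Spalding-Jamieson and Zheng [14]. The last result rules out guarantees above $\frac{2629}{2634}\approx 1-\frac1{527}$ for max TSP unless P = NP. Under the same assumption, our gap is more than 2.3 times as large.

Several of our ingredients have earlier sources. Forbidden 4-cycles were used to prove NP-hardness of a weighted 2-matching problem by Vornberger [18], and the use of a triangle as a parity check for matchings goes back to Fisher [8]. Trevisan [17] reduced the number of occurrences of variables by random sampling, analyzed by a union bound over all assignments. The amplifiers of Berman and Karpinski [2] are, like our gadget, random objects of constant size. Our deterministic reduction starts from Chan's theorem [4] for the Hadamard predicate, as do the gadget reductions of Håstad et al. [12]. It also uses the Fourier analysis of the linearity test [1] and the idea of connecting occurrences along an expander [15].

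## 2 Chains and Wirings

We write Boolean values as $\pm1$. A *literal* is a variable or its negative.

**Definition 1 (Template).** *A template consists of variables $u_1,\dots,u_n$, a list of $m$ equations $u_iu_ju_k=r$ with $i,j,k$ distinct and $r=\pm1$, and a list of $p\ge0$ ports, each of which belongs to one variable. Every variable occurs in some equation. For $\nu\in[-1,1]^n$, we let $\mathrm{bias}(\nu)$ be the average of $r\nu_i\nu_j\nu_k$ over the equations.*

Given a positive integer $N$, we expand a template into *slots*, each labeled by a literal.

- An equation $u_iu_ju_k=r$ gives $4N$ *checks*, $N$ for each of the four sign patterns with $e_1e_2e_3=r$. Such a check has three slots, labeled $e_1u_i$, $e_2u_j$ and $e_3u_k$.
- A port of $u_i$ gives two *bundles* of $N$ slots. The slots of one are labeled $u_i$, and those of the other $-u_i$.

The literals $u_i$ and $-u_i$ label the same number $n_i\ge N$ of slots. We write $S=\sum_i n_i=N(6m+p)$. Note that $n\le S/N$ and $p\le S/N$.

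**Definition 2 (Chains and Wirings).** *The chain of $u_i$ consists of $n_i$ squares, where square $j$ is a 4-cycle $a_jb_jc_jd_j$. Consecutive squares are connected by a chain edge, which is $a_ja_{j+1}$ for odd $j$ and $c_jc_{j+1}$ for even $j$. The vertices $b_j$ are the terminals of $u_i$, and the vertices $d_j$ are the terminals of $-u_i$. A wiring $\pi$ consists of a bijection, for each literal, between its terminals and its slots.*

**Definition 3 (State).** *A state $\sigma$ chooses a set of open vertices in each square: $\{a,d\}$ or $\{b,c\}$ at price 0, $\{a,b,c,d\}$ at price 3, or $\{a,b\}$ or $\{c,d\}$ at price 4. We let $\mathrm{cost}_0(\sigma)$ be the sum of the prices, plus 3 for each chain edge with exactly one open end. We obtain $\mathrm{cost}(\sigma,\pi)$ by adding a further 3 for each check that holds an odd number of open terminals.*

The *sign* of a terminal is $-1$ if it is open and $+1$ otherwise. Let $\alpha_i^+$ and $\alpha_i^-$ be the average signs of the terminals of $u_i$ and of $-u_i$, and write
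$$\alpha_i^{\pm}=\mu_i\pm\nu_i .$$
Each of the five sets contains $b$ or $d$, so $\mu_i\le0$. We think of $\nu_i$ as a fractional value of $u_i$. Similarly, for a port $P$ whose bundles have average signs $\gamma^+$ and $\gamma^-$, we let $\beta_P=(\gamma^+-\gamma^-)/2$. The vector $\nu$ depends only on the state, whereas $\beta_P$ also depends on the wiring.

Our estimates have a parameter $z\in(0,1)$. Throughout, we let
$$\lambda=\ln\frac1z,\quad t=z^3,\quad \theta=\frac{1-t}{1+t},\quad L=\ln\frac2{1+t},\quad \rho=(1+t)\Big(\frac t2+\sqrt{(1+z^4)^2+\frac{t^2}4}\Big).$$

**Lemma 4.** $\sum_\sigma z^{\mathrm{cost}_0(\sigma)}\le 2^n\rho^S$.

*Proof.* Let
$$A=\begin{pmatrix}0&1+z^4\\1+z^4&t\end{pmatrix},\qquad B=\begin{pmatrix}1&t\\t&1\end{pmatrix},$$
with rows and columns indexed by closed and open. An entry of $A$ is the sum of $z^{\text{price}}$ over the sets with the given status of $a$ and $c$, and $B$ accounts for a chain edge. Since $A$ is symmetric, the sum over the states of chain $i$ is
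$$\mathbf 1^TA(BA)^{n_i-1}\mathbf 1\le2(\|A\|\,\|B\|)^{n_i}=2\rho^{n_i},$$
where $\|\cdot\|$ is the spectral norm. We multiply over the chains. □

For $x,y\in[-1,1]$, let $\mathrm{KL}(x\|y)$ be the relative entropy between the distributions on $\{\pm1\}$ with means $x$ and $y$. Let $\Gamma(\pi)$ be the multigraph whose nodes are the squares and the checks, with one edge for each chain edge and one for each terminal placed in a check. Its degrees are at most 4.

**Definition 5 (Good Wiring).** *Given $z$ and $\delta>0$, a wiring $\pi$ is good if*

*(i) for every state $\sigma$, writing $i(P)$ for the variable of port $P$,*
$$\lambda\,\mathrm{cost}(\sigma,\pi)\ \ge\ 4Nm\big(L-\ln(1+\theta\,\mathrm{bias}(\nu))\big)+2N\sum_P\mathrm{KL}(\beta_P\|\nu_{i(P)})-S(\ln\rho+\delta);$$

*(ii) at most $\delta S$ squares lie on a cycle of $\Gamma(\pi)$ of length at most $2/\delta$.*

**Lemma 6.** *For every $\delta>0$ there is an $N_0$ such that, for every $z$, every template and every $N\ge N_0$, a uniformly random wiring is good with probability at least $\frac12$.*

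*Proof.* We show that each condition holds with probability at least $\frac34$.

For (i), fix a state $\sigma$ and let $q=e^{-L}(1+\theta\,\mathrm{bias}(\nu))$. Define
$$Z_\sigma=z^{\mathrm{cost}(\sigma,\pi)}\,q^{-4Nm}\prod_{\text{bundles}}e^{N\,\mathrm{KL}(\gamma\|\alpha)},$$
where $\gamma$ is the average sign in the bundle and $\alpha$ is the average sign of all terminals of its literal. This is a non-negative function of the signs in the slots.

Consider first the experiment in which the slots receive independent signs, with mean $\alpha_i^\pm$ for a slot labeled $\pm u_i$. A random wiring gives the same distribution, conditioned on each literal receiving the correct number of minus signs. That number is the mode of the relevant binomial distribution, so it has probability at least $1/(n_i+1)$. Hence $\mathbb E[Z_\sigma]$ is at most $\prod_i(n_i+1)^2$ times its value in the independent experiment.

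In the independent experiment, we can multiply the expectations for the individual bundles and checks. A bundle has $N+1$ possible averages $\gamma$, each with probability at most $e^{-N\,\mathrm{KL}(\gamma\|\alpha)}$. It therefore contributes a factor of at most $N+1$. A check whose slots have means $\alpha,\alpha',\alpha''$ contributes
$$\frac{1+\alpha\alpha'\alpha''}2+t\,\frac{1-\alpha\alpha'\alpha''}2=e^{-L}(1+\theta\alpha\alpha'\alpha'').$$
The average of $\alpha\alpha'\alpha''$ over the four sign patterns of an equation is $\mu_i\mu_j\mu_k+r\nu_i\nu_j\nu_k\le r\nu_i\nu_j\nu_k$. By the inequality of arithmetic and geometric means, the checks together contribute at most $q^{4Nm}$.

Let $Z=\sum_\sigma Z_\sigma$. By Lemma 4, and because $\ln(x+1)/x$ is decreasing,
$$4\,\mathbb E[Z]\le4\cdot2^n\rho^S(N+1)^{2p}\prod_i(n_i+1)^2\le\rho^S\exp\Big(\frac SN\big(\ln8+4\ln(N+1)\big)\Big).$$
For large $N$ this is at most $\rho^Se^{\delta S}$. By Markov's inequality, with probability at least $\frac34$ we have $Z_\sigma\le\rho^Se^{\delta S}$ for all $\sigma$. Relative entropy is jointly convex, and $\mathrm{KL}(x\|y)=\mathrm{KL}(-x\|-y)$. So the two bundles of a port $P$ of $u_i$ satisfy
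$$\mathrm{KL}(\gamma^+\|\alpha_i^+)+\mathrm{KL}(\gamma^-\|\alpha_i^-)\ge2\,\mathrm{KL}(\beta_P\|\nu_i).$$
Taking logarithms now gives (i).

For (ii), let $\ell=\lceil2/\delta\rceil$. Explore $\Gamma(\pi)$ from a given square up to distance $\ell$, revealing terminal–slot pairs as they are needed. The chain edges form paths. Hence a cycle can appear only if some revealed pair leads to a check that was already reached, or to a square within $2\ell$ chain edges of one that was already reached.

There is a constant $C$, depending only on $\ell$, such that at most $C$ pairs are revealed, each has at least $N-C$ equally likely outcomes, and at most $C$ of these outcomes are of this kind. So the square lies on a short cycle with probability at most $C^2/(N-C)$. This is at most $\delta/4$ for large $N$, and Markov's inequality applies again. □

## 3 Maximum Traveling Salesman Problem

We build an instance of max TSP from one or more disjoint wired templates with the same $N$. If there are bundles, we assume that they are partitioned into pairs, which we call *joined*. In this section, $S$ is the total number of squares. The vertices of the instance are the $4S$ vertices of the squares, and the weights are as follows.

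- In each square, $ab$ and $cd$ have weight 13, and $bc$ and $da$ have weight 9.
- The *outer edges* have weight 6. They are the chain edges, the three edges between the terminals in each check, and all $N^2$ edges between the terminals of two joined bundles.
- All other edges have weight 0.

The next two lemmas relate tours to states and to assignments.

**Lemma 7.** *For every tour $T$ there is a state $\sigma$ such that*
$$w(T)\le41S-\mathrm{cost}(\sigma,\pi)-3\sum_{\{B,B'\}\text{ joined}}|\mathrm{open}(B)-\mathrm{open}(B')|,$$
*where the cost is summed over the templates and $\mathrm{open}(B)$ is the number of open terminals in $B$.*

*Proof.* Let $x_v$ be the number of outer edges of $T$ at $v$. We credit each square with the weight of its own edges in $T$, and with $3x_v$ for each of its vertices $v$. The credits add up to $w(T)$.

Fix a square, and let $J$ be the set of its four edges that are not in $T$. Then $J\ne\emptyset$, since $T$ contains no 4-cycle. Let $j_v$ be the degree of $v$ in $J$, so that $x_v\le j_v$. The credit of the square is
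$$44-w(J)+3\sum_vx_v=44-\sum_{e\in J}(w(e)-6)-3\sum_v(j_v-x_v).$$

If $J$ contains edges of weight 9, let $J_0$ be the set of those edges. Otherwise, let $J_0$ consist of one edge of $J$. We open the endpoints of $J_0$, and let $s_v$ be 1 if $v$ is open and 0 otherwise. This is one of the five sets of Definition 3, and its price is $\sum_{e\in J_0}(w(e)-6)-3$. Every edge of $J\setminus J_0$ has weight 13, so
$$\sum_{e\in J\setminus J_0}(w(e)-6)\ge6\,|J\setminus J_0|=3\sum_v(j_v-s_v).$$
Since $(j_v-s_v)+(j_v-x_v)\ge|x_v-s_v|$, the credit is at most $41-\text{price}-3\sum_v|x_v-s_v|$.

The two ends of a chain edge have equal $x_v$, and the sum of $x_v$ over a check is even. So each chain edge with exactly one open end, and each check with an odd number of open terminals, contains a vertex with $x_v\neq s_v$. Two joined bundles $B,B'$ have equal sums of $x_v$, so they contribute at least $|\mathrm{open}(B)-\mathrm{open}(B')|$ to $\sum_v|x_v-s_v|$. These groups of vertices are disjoint, and the lemma follows. □

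**Lemma 8.** *Suppose that $N\ge1/\delta$ and that every wiring satisfies condition (ii) of Definition 5. If some assignment violates at most a fraction $\delta$ of all equations, and gives equal values to the literals of any two joined bundles, then there is a tour of weight at least $(41-O(\delta))S$.*

*Proof.* Take three edges of each square, leaving out $da$ if its variable is $+1$ and $bc$ otherwise. Call the endpoints of the missing edge open. A terminal is then open exactly if its literal is $-1$, so each check of a satisfied equation holds zero or two open terminals.

Add the chain edges with open ends, the edge between the open terminals in each check that holds exactly two, and a perfect matching between any two joined bundles that are open. All degrees are at most 2. Every open vertex has an outer edge, except for at most two per chain and three per check of a violated equation. A square whose two open vertices have outer edges has credit $13+13+9+3+3=41$. Hence the weight is $(41-O(\delta))S$.

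It remains to deal with cycles. If two different cycles both use an edge between the same pair of joined bundles, then exchanging the endpoints of these two edges merges the cycles without changing the weight. After all such merges, at most $S/N\le\delta S$ cycles use an edge between bundles.

Any other cycle traverses each of its squares in one piece and uses at most one edge of each check, so it gives a cycle of some $\Gamma(\pi)$. Different cycles use different squares, and at least half of the nodes on a cycle of $\Gamma(\pi)$ are squares. There are thus at most $\delta S$ such cycles of length above $2/\delta$, and by (ii) at most $\delta S$ shorter ones. We delete one edge from every cycle and extend the resulting paths to a tour. □

The randomized reduction uses a single template without ports, and the following result of Håstad.

**Lemma 9 ([11]).** *For every $\delta>0$, given equations $u_iu_ju_k=r$, each on three distinct variables, it is NP-hard to distinguish the case in which a fraction $1-\delta$ of them can be satisfied from the case in which at most a fraction $\frac12+\delta$ can be satisfied.*

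**Theorem 10.** *Unless NP = ZPP, there is no deterministic polynomial time $\frac{120}{121}$-approximation algorithm for max TSP, even if all weights are in $\{0,6,9,13\}$.*

*Proof.* Let $z=0.35$, let $\delta$ be a small constant, and fix $N\ge\max(N_0,1/\delta)$. We use an instance of Lemma 9 as the template and wire it at random. Here $S=6Nm$.

In the first case of Lemma 9, if the wiring satisfies (ii), then there is a tour of weight $(41-O(\delta))S$ by Lemma 8. In the second case, $\mathrm{bias}(\nu)\le2\delta$ for every $\nu$, as one sees by rounding the coordinates independently. If the wiring is good, then Lemma 7 and (i) show that every tour has weight at most
$$41S\Big(1-\frac{\frac23L-\ln\rho}{41\lambda}+O(\delta)\Big).$$
We have $L>0.6511$, $\ln\rho<0.0781$ and $\lambda<1.05$, so the fraction exceeds $\frac1{121}$. For small enough $\delta$, a $\frac{120}{121}$-approximation therefore separates the two cases.

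Condition (ii) can be tested in polynomial time, and if it fails we report the first case. We then never err in the first case, and by Lemma 6 we err with probability at most $\frac12$ in the second. Hence NP ⊆ coRP, which implies NP = ZPP. □

## 4 A Deterministic Reduction

Let $K=2^k-1$. A *Hadamard constraint* is a list of $K$ literals on distinct variables, indexed by the nonzero vectors $x\in\mathbb F_2^k$. It is satisfied if there is a character $\chi$ of $\mathbb F_2^k$ such that, for every $x\neq0$, literal $x$ has value $\chi(x)$.

**Lemma 11 ([4]).** *For every $k\ge2$ and $\varepsilon>0$, given a list of Hadamard constraints, it is NP-hard to distinguish the case in which a fraction $1-\varepsilon$ of them can be satisfied from the case in which at most a fraction $(K+1)2^{-K}+\varepsilon$ can be satisfied.*

We also need expanders of every size. For every $\delta>0$ there is a $D$ such that, on any number of vertices, one can construct in polynomial time a multigraph, possibly with loops, whose adjacency matrix is symmetric, has row sums $D$, and has second largest eigenvalue at most $\delta D$. Powers of the expanders in [5, Section 2] will do; see also [9]. We view such a graph as having $D$ arcs leaving and $D$ arcs entering each vertex.

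From now on $z=0.3$, so $t=0.027$ and $\theta<0.948$. Given a small constant $\delta$, we choose $k$ so large that $1/K\le\delta$ and $(K+2)e^{-\delta^2K/4}\le\delta$. We let $\varepsilon=\min(\delta,2^{-K})$, take $D$ as above, and fix $N\ge\max(N_0,1/\delta)$.

Our template has a variable $u_x$ for each nonzero $x\in\mathbb F_2^k$. It has $D$ copies of the equation $u_xu_yu_{x+y}=1$ for each ordered pair of distinct nonzero vectors, so $m=DK(K-1)$. Each variable has $4D(K-1)$ ports, so there are $4m$ ports and $10Nm$ squares. By Lemma 6, the template has a good wiring. Its size depends only on $\delta$, so we can build one good wiring into the reduction.

Given $M$ Hadamard constraints, we take one copy of the wired template for each constraint $U$. An *occurrence* is a pair $o=(U,x)$. We write its literal as $e_ov_o$, where $e_o=\pm1$ and $v_o$ is a variable of the input, and we write $u_o$ for the variable $u_x$ in the copy for $U$.

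For each input variable, we put an expander on its occurrences. For each arc $(o,o')$ we create $2(K-1)$ *links*. A link takes an unused port of $u_o$ and another unused port of $u_{o'}$. It joins the bundle of $e_ou_o$ to the bundle of $e_{o'}u_{o'}$, and it joins the other two bundles to each other. This uses every port exactly once. There are $2mM$ links and $S=10NmM$ squares in total, and we define the weights as in Section 3.

A tour now faces two losses. If the fractional values in a copy do poorly on the equations, then it loses weight inside that copy. If they do well, but the input is far from satisfiable, then they must differ from the values in linked copies. To compare the two losses, we measure differences between fractional values by the angle $\arcsin\nu$.

**Lemma 12.** *For all $\nu,\nu',\beta,\beta'\in[-1,1]$,*
$$\mathrm{KL}(\beta\|\nu)+\mathrm{KL}(\beta'\|\nu')+\frac{3\lambda}2|\beta-\beta'|\ \ge\ \frac{0.973}4(\arcsin\nu-\arcsin\nu')^2 .$$

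*Proof.* By symmetry, we may write $\nu=\cos2A$ and $\nu'=\cos2B$ with $0\le A\le B\le\pi/2$. Let $y=B-A$. The right-hand side is then $(1-t)y^2$.

For any real $h$, the variational inequality for relative entropy gives
$$\mathrm{KL}(\beta\|\nu)\ge-h\beta-\ln(e^{-h}\cos^2A+e^h\sin^2A),$$
$$\mathrm{KL}(\beta'\|\nu')\ge h\beta'-\ln(e^{h}\cos^2B+e^{-h}\sin^2B).$$
The product of the two arguments of the logarithms is
$$Q(h)=\cos^2y+(e^{-h}\cos A\sin B-e^h\sin A\cos B)^2 .$$
So the left-hand side of the lemma is at least $-\ln Q(h)$ for every $h\in[0,3\lambda/2]$. The expression in parentheses equals $\sin y\ge0$ at $h=0$. Either it vanishes somewhere in this interval, or at $h=3\lambda/2$ it lies between 0 and $e^{-h}\sin y=\sqrt t\sin y$. In both cases, the left-hand side is at least
$$G(y)=-\ln(\cos^2y+t\sin^2y).$$

We have $G(0)=0$ and $G'(y)=2(1-t)/(\cot y+t\tan y)$. For $0<y\le1.5$ we have $\cot y\le1/y-y/3$ and $t\tan y\le10ty<y/3$. Thus $G'(y)\ge2(1-t)y$, and $G(y)\ge(1-t)y^2$ on this range. For $1.5\le y\le\pi/2$ we have $G(y)\ge-\ln(0.006+0.027)>3>y^2$. □

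**Lemma 13.** *For each nonzero $x\in\mathbb F_2^k$, let $\varphi_x,F_x\in[-\pi/2,\pi/2]$ and $\nu_x=\sin\varphi_x$. Suppose that $\sum_{x\ne0}\chi(x)\sin F_x\le\delta K$ for every character $\chi$. Then, for our template,*
$$\ln(1+\theta\,\mathrm{bias}(\nu))\le0.4865\cdot\frac1K\sum_{x\ne0}(\varphi_x-F_x)^2+6\delta .$$

*Proof.* Let $y\geq0$ be such that $y^2$ is the average of $(\varphi_x-F_x)^2$. If $y>\pi/2$, then the right-hand side exceeds $\ln2$ and we are done. So assume $y\le\pi/2$.

Let $\kappa$ be the average of $\cos(\varphi_x-F_x)$. Since $\cos\sqrt s$ is convex on $[0,\pi^2]$, we have $\kappa\ge\cos y\ge0$. Put $g_x=\kappa\sin F_x$ and $R=\nu-g$, and extend $\nu$, $g$ and $R$ by the value 0 at $x=0$. We take Fourier coefficients and norms with respect to the uniform distribution on $\mathbb F_2^k$. For $x\ne0$,
$$R_x^2\le|e^{i\varphi_x}-\kappa e^{iF_x}|^2=1-2\kappa\cos(\varphi_x-F_x)+\kappa^2,$$
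so $\|R\|_2^2\le1-\kappa^2\le\sin^2y$.

By assumption, $\hat g(\chi)\le\delta$ for all $\chi$. Since $0\le\hat\nu^2+\hat\nu\hat R+\hat R^2\le\frac32(\hat\nu^2+\hat R^2)$, Parseval's identity gives
$$\sum_\chi\hat\nu^3=\sum_\chi\hat R^3+\sum_\chi\hat g\,(\hat\nu^2+\hat\nu\hat R+\hat R^2)\le\sin^3y+3\delta .$$
The left-hand side is the average of $\nu_x\nu_{x'}\nu_{x+x'}$ over all pairs $x,x'$, which equals $\frac{K(K-1)}{(K+1)^2}\mathrm{bias}(\nu)$. This differs from $\mathrm{bias}(\nu)$ by at most $3/K$. Hence $\mathrm{bias}(\nu)\le\sin^3y+6\delta$.

It remains to show that $1+\theta\sin^3y\le e^{0.4865y^2}$. We use $\sin y\le ye^{-y^2/6}$. The function $ye^{-y^2/2}$ is concave on $[0,\pi/2]$, and its tangent at $0.8$ lies below $0.372+0.262y$. Therefore
$$\theta\sin^3y\le y^2(0.353+0.249y)\le y^2(0.4865+0.118y^2)\le e^{0.4865y^2}-1.$$
The middle inequality holds because $0.249^2<4\cdot0.118\cdot0.1335$, and the last because $0.118<0.4865^2/2$. □

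**Theorem 14.** *Unless P = NP, there is no deterministic polynomial time $\frac{225}{226}$-approximation algorithm for max TSP, even if all weights are in $\{0,6,9,13\}$.*

*Proof.* We apply the construction above to an instance of Lemma 11. This takes deterministic polynomial time.

In the first case of Lemma 11, take an assignment that satisfies a fraction $1-\varepsilon$ of the constraints, and set $u_o=e_ov_o$. All equations in the copy for a satisfied constraint hold, and the literals of joined bundles have equal values. By Lemma 8, there is a tour of weight $(41-O(\delta))S$.

Now suppose we are in the second case. Let $T$ be a tour, and consider the state given by Lemma 7. Let $\nu_o$ be the fractional value of $u_o$, and let $\nu^U$ be the vector of these values in the copy for $U$. Put $\psi_o=\arcsin(e_o\nu_o)$, and let $F(v)$ be the average of $\psi_o$ over the occurrences of $v$. Let $W\le\pi^2$ be the average of $(\psi_o-F(v_o))^2$ over all occurrences.

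Consider a link between a port $P$ of $u_o$ and a port $P'$ of $u_{o'}$. A bundle with average sign $\gamma$ has $N(1-\gamma)/2$ open terminals. So the two joined pairs of the link contribute at least $N|e_o\beta_P-e_{o'}\beta_{P'}|$ to the sum in Lemma 7. We multiply the inequality of Lemma 7 by $\lambda$, and apply Definition 5(i) to every copy. The terms that belong to this link add up to at least
$$2N\Big(\mathrm{KL}(e_o\beta_P\|e_o\nu_o)+\mathrm{KL}(e_{o'}\beta_{P'}\|e_{o'}\nu_{o'})+\frac{3\lambda}2|e_o\beta_P-e_{o'}\beta_{P'}|\Big).$$
By Lemma 12, this is at least $2N\cdot\frac{0.973}4(\psi_o-\psi_{o'})^2$. By the eigenvalue bound, the average of $(\psi_o-\psi_{o'})^2$ over the $2mM$ links is at least $2(1-\delta)W$. Since $4NmM=\frac25S$, we obtain
$$\frac{\lambda(41S-w(T))}S\ge\frac25\Big(L-\frac1M\sum_U\ln\big(1+\theta\,\mathrm{bias}(\nu^U)\big)+0.4865(1-\delta)W\Big)-\ln\rho-\delta.\tag{1}$$

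Call a constraint $U$ *bad* if there is a character $\chi$ with
$$\sum_{x\ne0}\chi(x)\,e_{(U,x)}\sin F(v_{(U,x)})>\delta K.$$
We claim that at most a fraction $\delta$ of the constraints are bad. Give each input variable $v$ an independent random value with mean $\frac\delta2\sin F(v)$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$, the literals of a bad constraint agree with $\chi$ with probability at least
$$2^{-K}\exp\Big(\frac{\delta^2K}2-\frac{\delta^2K}4\Big)=2^{-K}e^{\delta^2K/4}.$$
No assignment satisfies more than a fraction $(K+2)2^{-K}$ of the constraints. The fraction of bad constraints is therefore at most $(K+2)e^{-\delta^2K/4}\le\delta$, as claimed.

If $U$ is not bad, we apply Lemma 13 with $\varphi_x=e_o\psi_o$ and $F_x=e_oF(v_o)$, where $o=(U,x)$. If $U$ is bad, we use $\ln(1+\theta\,\mathrm{bias}(\nu^U))<1$. Together these give
$$\frac1M\sum_U\ln\big(1+\theta\,\mathrm{bias}(\nu^U)\big)\le0.4865\,W+7\delta .$$
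The terms with $W$ in (1) thus cancel up to $O(\delta)$, and
$$w(T)\le41S\Big(1-\frac{\frac25L-\ln\rho}{41\lambda}+O(\delta)\Big).$$
For $z=0.3$ we have $L>0.6665$, $\ln\rho<0.04811$ and $\lambda<1.204$. The fraction is therefore larger than $0.21849/49.364>\frac1{226}$. The constants hidden in $O(\delta)$ are absolute, so for small enough $\delta$ a $\frac{225}{226}$-approximation separates the two cases. □

*Remark 15 (Related problems).* Adding 13 to every weight gives an instance that satisfies the triangle inequality, and adds $52S$ to every tour. This multiplies the gap by $\frac{41}{93}$, so metric max TSP is NP-hard to approximate within $\frac{512}{513}$.

Also, Lemma 7 uses only that $T$ has degrees at most 2 and no 4-cycle. Theorems 10 and 14 therefore hold for the problem of finding a maximum weight simple 2-matching without 4-cycles, whether or not triangles are forbidden as well. If only triangles are forbidden, there is a polynomial time approximation scheme [3].

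## References

1. Bellare, M., Coppersmith, D., Håstad, J., Kiwi, M., Sudan, M.: Linearity testing in characteristic two. IEEE Trans. Inform. Theory 42(6), 1781–1795 (1996)
2. Berman, P., Karpinski, M.: On some tighter inapproximability results. In: ICALP 1999. LNCS, vol. 1644, pp. 200–209. Springer, Heidelberg (1999)
3. Bosch-Calvo, M., Grandoni, F., Kobayashi, Y., Noguchi, T.: A PTAS for weighted triangle-free 2-matching. arXiv:2603.09144 (2026)
4. Chan, S.O.: Approximation resistance from pairwise-independent subgroups. J. ACM 63(3), Article 27 (2016)
5. Dinur, I.: The PCP theorem by gap amplification. J. ACM 54(3), Article 12 (2007)
6. Dudycz, S., Marcinkowski, J., Paluch, K., Rybicki, B.: A 4/5-approximation algorithm for the maximum traveling salesman problem. In: IPCO 2017, pp. 173–185. Springer (2017)
7. Engebretsen, L., Karpinski, M.: TSP with bounded metrics. J. Comput. System Sci. 72(4), 509–546 (2006)
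8. Fisher, M.E.: On the dimer solution of planar Ising models. J. Math. Phys. 7(10), 1776–1781 (1966)
9. Goldreich, O.: Computational Complexity: A Conceptual Perspective, Appendix E.2. Cambridge University Press, Cambridge (2008)
10. Hassin, R., Rubinstein, S.: Better approximations for max TSP. Inform. Process. Lett. 75(4), 181–186 (2000)
11. Håstad, J.: Some optimal inapproximability results. J. ACM 48(4), 798–859 (2001)
12. Håstad, J., Huang, S., Manokaran, R., O'Donnell, R., Wright, J.: Improved NP-inapproximability for 2-variable linear equations. Theory of Computing 13(19), 1–51 (2017)
13. Karpinski, M., Schmied, R.: On approximation lower bounds for TSP with bounded metrics. arXiv:1201.5821 (2012)
14. Liu, P., Spalding-Jamieson, J., Zheng, D.W.: Improved approximation and hardness bounds for β-TSP. arXiv:2611.09421 (2026)
15. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. System Sci. 43(3), 425–440 (1991)
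16. Papadimitriou, C.H., Yannakakis, M.: The traveling salesman problem with distances one and two. Math. Oper. Res. 18(1), 1–11 (1993)
17. Trevisan, L.: Non-approximability results for optimization problems on bounded degree instances. In: STOC 2001, pp. 453–461. ACM, New York (2001)
18. Vornberger, O.: Easy and hard cycle covers. Preprint, Universität Paderborn (1980)
19. van Zuylen, A.: Multiplying pessimistic estimators: deterministic approximation of Max TSP and maximum triangle packing. In: COCOON 2010. LNCS, vol. 6196, pp. 60–69. Springer, Heidelberg (2010)
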